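# Two orthonormal bases suffice for stochastic subspace descent at the Hessian-trace rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic subspace descent with a line search can be faster with Haar-distributed directions than with coordinate directions, by a factor of the dimension $d$. We ask how many directions are needed to obtain this advantage, and show that $2d$ are enough. For every $d$ there are two orthonormal bases along which a randomized line search reaches relative accuracy $\varepsilon$ in $\mathcal O\big((T/\gamma+\log\log(1/\varepsilon))\log(1/\varepsilon)\big)$ iterations, on every $\gamma$-strongly convex function whose Hessian has trace at most $T$ at each point. The directions of large curvature may vary arbitrarily from point to point. No bound on the expected progress of one iteration can give this rate with fewer than $e^{\Omega(d)}$ directions, so the proof tracks the volume occupied by the iterates instead. For non-convex functions with initial gap $\Delta$, the same directions find an $\varepsilon$-stationary point in $\mathcal O(K+\sqrt{dK})$ iterations, where $K=T\Delta/\varepsilon^2$. The second term is necessary for descent methods, up to a factor $\sqrt{\log d}$.

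**Keywords:** randomized methods · coordinate descent · line search · Hessian trace · Kashin splitting

## 1 Introduction

Let $f$ be an objective whose directional derivatives are affordable but whose gradient is not, and consider the problem
$$\min_{x\in\mathbb R^d} f(x).$$
The stochastic subspace descent (SSD) method of Kozak, Becker, Doostan and Tenorio [1] moves along $P_kP_k^\top\nabla f(x_k)$, where $P_k$ is a random $d\times\ell$ matrix. We take $\ell=1$ and choose the step by a line search, so that
$$x_{k+1}=x_k+t_kP_k,\qquad \mathbb E\,P_kP_k^\top=I_d. \tag{1}$$

Two laws for $P_k$ are compared in [1]: the Haar law on the sphere and the uniform law on the coordinate axes. On a function of low intrinsic dimension, the Haar method with a line search is insensitive to $d$, while the coordinate method slows down as $d$ grows. The explanation given there rests on spherical symmetry.

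These laws are far apart. One uses every direction, and the other uses the fewest that span the space. It is natural to ask where between them the advantage appears. Does it need the whole sphere, or would a few directions added to the axes be enough?

To make the question precise, suppose that $f$ is $\gamma$-strongly convex and that $\operatorname{tr}\nabla^2f(x)\le T$ for all $x$. Haar directions then need $\mathcal O((T/\gamma)\log(1/\varepsilon))$ iterations (Remark 2). The pointwise trace bound is much weaker than domination of all Hessians by one matrix of trace $T$. For example, $\log\sum_{i=1}^d e^{x_i}$ has $T=1$, but every dominating matrix has trace at least $d/4$.

On this class a small set of directions looks hopeless. Given $N$ directions, one can build a function that curves sharply along all of them just beyond a given point. At that point even an exact line search loses a factor $d/\log N$ against Haar directions. Our main result is that the iterates cannot keep meeting such points, provided that the starting point and the stopping tolerance of the line search are random. The coordinate axes and one further basis then give the Haar rate.

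### 1.1 Related work

**Coordinate descent.** Sampling coordinates in proportion to their Lipschitz constants $L_i$ gives complexity $(\sum_iL_i/\gamma)\log(1/\varepsilon)$ [2]. Each $L_i$ is a separate supremum over $x$, so $\sum_i L_i$ can be of order $dT$, as in the example above.

**A fixed curvature matrix.** Trace-dependent rates for line searches along Haar directions appear in [3]. Omiya, Poirion and Takeda [4] treat SSD with exact and Armijo searches when one matrix $A$ dominates all Hessians. Their rates are governed by $\|\mathbb E\,PP^\top APP^\top\|$, which for Haar directions is of order $\operatorname{tr}A$. For a law on $N$ lines with $\|P\|^2=d$, this quantity is at least $d^2/N$ when $A$ projects onto the most likely line. Those bounds therefore lose a factor of order $d$ for any set of $\mathcal O(d)$ directions.

**Pointwise trace bounds.** Yue, Yang, Fang and Lin [5] use pointwise trace bounds for quadratics and for functions with Lipschitz Hessian. The closest results to ours are in [6] and in the work of Peng, Tang and Jia [7]. They find $\varepsilon$-stationary points with $\mathcal O(T\Delta/\varepsilon^2)$ function values, under a pointwise bound on the nuclear norm of the Hessian [6] or on the sum of its positive eigenvalues [7]. These methods draw a fresh direction from a continuous law at each iteration. Deterministic methods can be slower by a factor of order $d$ [7]. Finite pools of directions are used in federated fine-tuning [8], but we know of no guarantee for a pool of polynomial size that depends only on the pointwise trace without losing a power of $d$.

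**Tools.** Our two bases are those of Kashin [9]; see also Szarek [10]. The stopping rule is Wolfe's curvature condition [11] with a random absolute tolerance. Randomly relaxed line searches go back at least to [12]. Lemma 1 compares a Markov chain with a backward kernel, in the manner of Jarzynski's identity [13] and annealed importance sampling [14]. Randomness has also been used to show that coordinate descent avoids saddle points [15]. The hard instances use the standard smooth approximations of a maximum.

### 1.2 Structure of this document and contributions

Section 2.1 defines the line search and states the volume inequality on which both upper bounds rest. Section 2.2 gives linear convergence (Theorem 1 and Corollary 1), and Section 2.3 gives the non-convex rate (Theorem 2). These are the main contributions. Section 2.4 shows which features of these results cannot be improved. Lemma 2 and Remark 2 are standard, and Lemma 3 is a direct consequence of Kashin's theorem. Proofs are in the Appendix.

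Norms are Euclidean unless marked otherwise, $H_+$ is the positive part of a symmetric matrix $H$, and $c,C$ are positive absolute constants.

## 2 Main results

Write $f(x)=F(V^\top x)$, where $V\in\mathbb R^{d\times r}$ has orthonormal columns. One may always take $r=d$ and $V=I_d$. A smaller $r$ is an intrinsic dimension. The algorithm does not know $V$.

**Assumptions.**

- **(A0)** The vectors $P_k\in\mathbb R^d$ are iid, with $\mathbb E\,P_kP_k^\top=I_d$ and $\|P_k\|^2=d$.
- **(A1)** There are $\beta,\delta\in(0,1]$ such that $\mathbb P\big((P_k^\top v)^2\ge\beta\|v\|^2\big)\ge\delta$ for all $v\in\mathbb R^d$.
- **(A2)** The function $f$ is $C^2$, $f_*=\inf f$ is finite, and $\operatorname{tr}(\nabla^2f(x))_+\le T$ for all $x$.
- **(A3)** The Polyak–Łojasiewicz inequality $f(x)-f_*\le\|\nabla f(x)\|^2/(2\gamma)$ holds for all $x$.
- **(A3′)** The function $F$ is $\gamma$-strongly convex on $\mathbb R^r$.

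In the language of [1], (A1) says that each vector is successfully embedded with probability at least $\delta$. Assumption (A3′) implies (A3), and together with (A2) it implies $r\gamma\le T$.

### 2.1 A line search with random tolerance

Start from $x_0\sim\mathcal N(\bar x,s^2I_d)$ with $s>0$. This perturbation of the initial guess $\bar x$ is made once. It amounts to $d$ moves along the axes and needs no evaluation of $f$. By (A2), the mean of $f$ over the sphere of radius $R$ about $\bar x$ is at most $f(\bar x)+R^2T/(2d)$. Hence
$$\mathbb E f(x_0)\le f(\bar x)+s^2T/2. \tag{2}$$

Fix a cap $L\in(0,\infty]$. Given a tolerance $\tau_k>0$, choose the step in (1) as follows.

1. Draw $\zeta_k$ uniformly from $[\tau_k,2\tau_k]$, using fresh randomness.
2. If $|P_k^\top\nabla f(x_k)|\le\zeta_k$, set $t_k=0$.
3. Otherwise move downhill along the line $x_k+tP_k$. Stop at the first $t$ for which $|P_k^\top\nabla f(x_k+tP_k)|=\zeta_k$ or $|t|=L$.

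For $L=\infty$, this is a line minimization that is stopped once the slope has become small. It terminates because $f$ is bounded below. The decrease satisfies
$$D_k:=f(x_k)-f(x_{k+1})\ge\tau_k|t_k|. \tag{3}$$

Call an iteration *idle* if $t_k=0$, *capped* if $|t_k|=L$, and *interior* otherwise. Let $M_k$ be the number of interior iterations among the first $k$. An interior iteration may gain almost nothing, and the next lemma limits how often this can happen.

**Lemma 1 (Volume inequality).** *Assume (A0) and (A2), and let the tolerances $\tau_j$ be deterministic. Put $z_j=V^\top x_j$, and let $p$ be the density of $z_0$. For $\eta>0$ define*
$$Z_k=M_k-\eta k-\frac{eT}{\eta}\sum_{j<k}\frac{D_j}{\tau_j^2}.$$
*Then every probability density $\pi$ on $\mathbb R^r$ satisfies*
$$\mathbb E\left[\frac{\pi(z_k)}{p(z_0)}\,e^{Z_k}\right]\le1. \tag{4}$$
*In particular, for all $\rho,m>0$,*
$$\mathbb P\big(\|z_k-z_0\|\le\rho,\ Z_k>B(\rho)+m\big)\le e^{-m},\qquad B(\rho)=\frac r2\left[1+\log\Big(1+\frac{\rho^2}{rs^2}\Big)\right]. \tag{5}$$

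The idea is that a very short step is likely only if it stops where the curvature along its own direction is large. At any one point, the trace bound allows this for only a small fraction of the directions. Runs that take short steps in different directions therefore rarely merge, and each such step spreads the law of the iterate over more volume. The term $B(\rho)$ measures the volume available.

The second lemma says that a long stretch of mostly idle iterations certifies a small gradient.

**Lemma 2 (Idle iterations).** *Assume (A0)–(A2) and $\tau_j\equiv\tau$. Let $S_n$ count the non-idle iterations among the first $n$, and let $m>0$. From any starting point, the probability that some $n$ satisfies both*
$$S_n\le\delta n/2-m\qquad\text{and}\qquad\min_{j<n}\|\nabla f(x_j)\|>2\tau/\sqrt\beta$$
*is at most $e^{-m}$.*

Coordinate directions satisfy (A1) only with $\delta\le1/d$. One more basis removes this dependence on $d$.

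**Lemma 3 (Two bases).** *For every $d$ there is an orthogonal matrix $U$ such that the uniform law on the $2d$ columns of $\sqrt d\,[\,I_d\ \ U\,]$ satisfies (A0) and (A1), with $\beta$ and $\delta$ absolute constants.*

We call this the *two-basis law*. A single Haar-distributed $U$ has the required property with probability at least $1-e^{-cd}$ [10], and it then serves for every objective.

### 2.2 Linear convergence

Take $L=\infty$, an initial tolerance $\tau>0$ and a confidence parameter $m\ge1$. Run the method in stages $i=0,1,\dots$, using the tolerance $2^{-i}\tau$ in stage $i$. A stage ends at the first $n$ for which at most $\delta n/2-m$ of its $n$ iterations have been non-idle. This rule uses neither $T$ nor $\gamma$.

**Theorem 1 (Linear convergence).** *Assume (A0)–(A2) and either (A3) or (A3′). Put $\Delta=8\tau^2/(\beta\gamma)$ and*
$$\rho^2=\frac{32d\Delta}{\beta\gamma}\ \text{ under (A3)},\qquad \rho^2=\frac{8\Delta}{\gamma}\ \text{ under (A3′)}.$$
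*Let $J\ge1$ be an integer. With probability at least $1-(J+1)e^{-m}-\mathbb P(f(x_0)-f_*>\Delta)$, the first $J$ stages end within*
$$k_*=\frac4\delta\left[J\left(\frac{174\,T}{\beta\delta\gamma}+3m+\log\frac{16}\delta\right)+B(\rho)\right]$$
*iterations, and from then on $f(x_k)-f_*\le4^{-J}\Delta$.*

By (2), it is enough to take $\tau$ large and $s$ small. Overshooting in either choice has only a logarithmic cost, through $J$ and $B(\rho)$. The volume term $B(\rho)$ is paid once for the whole run.

**Corollary 1 (The Haar rate with $2d$ directions).** *Assume (A2) and (A3′), use the two-basis law, and let $0<\varepsilon\le1/10$. For suitable $\tau,s,m$, with probability at least $4/5$, the inequality $f(x_k)-f_*\le\varepsilon(f(\bar x)-f_*)$ holds for all*
$$k\ge C\left(\frac T\gamma+\log\log\frac1\varepsilon\right)\log\frac1\varepsilon .$$

The ambient dimension does not appear in this bound. Thus the insensitivity to $d$ seen in [1] can be obtained without spherical symmetry.

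**Remark 1 (Cost of the line search).** The theorems count iterations and treat step 3 as exact. Suppose that $L=\infty$ and that $f$ is convex with $\Lambda$-Lipschitz Hessian. Then logarithmically many directional derivatives per iteration suffice, for the following reason.

Let $\varphi$ be the restriction of $f$ to the descent ray from a point with gap at most $\Delta$. The non-zero part of the law of $|t_k|$ has density $\varphi''/\tau_k$ on a subinterval of $(0,\Delta/\tau_k]$. As a function on the line, this density has variation at most $\nu=(d^{3/2}\Lambda\Delta/\tau_k+2dT)/\tau_k$. Bisection finds the cell of a grid of mesh $h$ that contains $t_k$. Replacing $t_k$ by a uniform point of that cell changes its law by at most $h\nu$ in total variation. An inverse-polynomial mesh therefore allows the whole run to be coupled to the exact one with high probability.

### 2.3 Non-convex convergence

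When fewer than $d$ iterations are wanted, a volume term of order $d$ is too costly. Capping the steps removes it.

**Theorem 2 (Non-convex convergence).** *Assume (A0)–(A2) and $f(\bar x)-f_*\le\Delta$. Given $\varepsilon>0$, put $K=T\Delta/\varepsilon^2$ and choose*
$$s^2=\frac\Delta T,\qquad \tau_j\equiv\frac{\sqrt\beta\,\varepsilon}2,\qquad L=\frac{\delta s}{20\sqrt d}.$$
*If $k\ge3600\,(K+\sqrt{dK})/(\beta\delta^2)$, then an iterate drawn uniformly from $x_0,\dots,x_{k-1}$ satisfies $\|\nabla f\|\le\varepsilon$ with probability at least $3/4$.*

For the two-basis law and $K\ge d$, the count is $\mathcal O(K)$. This is the order obtained in [6, 7] with a continuum of directions. For $K<d$ the term $\sqrt{dK}$ dominates, and we show next that it is nearly optimal.

### 2.4 Limits of finite direction sets

By a *descent method* we mean any recursion of the form (1) with $f(x_{k+1})\le f(x_k)$. Its steps may be chosen with full knowledge of $f$.

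**Theorem 3 (Lower bounds).** *Let $d\ge4$, and let the $P_k$ be iid non-zero vectors supported on $N\ge d$ lines.*

*(i) There is an $f$ satisfying (A2) and (A3′) with $r=T=\gamma=1$ on which each iteration leaves $f$ unchanged with probability at least $(d-1)/N$.*

*(ii) If $T\ge2d\gamma$, there are a $\gamma$-strongly convex $f$ satisfying (A2) and a non-optimal point $x$ such that*
$$f(x)-\mathbb E\min_tf(x+tP_0)\le C\,\frac{\log 2N}{d}\cdot\frac\gamma T\,\big(f(x)-f_*\big).$$

*(iii) If $K=T\Delta/\varepsilon^2\ge C$, there is a convex $f$ satisfying (A2) and $f(0)-f_*\le\Delta$ with the following property. For every descent method started from $x_0\sim\mathcal N(0,s^2I_d)$ with $0\le s^2\le\Delta/T$, with probability at least $1/2$,*
$$\|\nabla f(x_j)\|>\varepsilon\qquad\text{for all }j\le c\sqrt{dK/\log 2N}.$$

By (i), Corollary 1 is false for every law on $d+o(d)$ lines. By (iii), when $K\le d$, Theorem 2 is optimal up to a factor $\sqrt{\log d}$ among descent methods that sample from polynomially many directions. Part (ii) should be compared with the following estimate.

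**Remark 2 (Haar directions).** Let $f$ be convex and satisfy (A2), and let $P$ be uniform on the sphere of radius $\sqrt d$. Put $g=\nabla f(x)$ and $R(y)=f(x+y)-f(x)-g^\top y\ge0$. For $a>0$, the bound on spherical means gives $\mathbb E[R(aP)+R(-aP)]\le a^2T$. Also $\mathbb E|P^\top g|\ge\sqrt{2/\pi}\,\|g\|$. Taking $t=-a\operatorname{sign}(P^\top g)$ and optimizing $a$ gives
$$f(x)-\mathbb E\min_tf(x+tP)\ge\|g\|^2/(2\pi T).$$
Under (A3), this is a relative gain of $\gamma/(\pi T)$ at every point. By Theorem 3(ii), such a guarantee requires $e^{\Omega(d)}$ directions. Corollary 1 obtains the same order over a whole run with only $2d$.

## 3 Conclusions

For strongly convex objectives under a pointwise trace bound, the advantage of Haar directions over coordinates is already present with two orthonormal bases. It is absent with $d+o(d)$ directions. Exponentially many directions are needed for a guarantee at every point, but a randomized line search does not need such a guarantee.

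Our constants are large, and we have not tested the method numerically. The proof uses the random tolerance in an essential way, and we do not know whether a deterministic exact or Armijo search attains the same rate. It also remains open to treat subspaces of dimension $\ell>1$ and to close the gap of $\sqrt{\log d}$ between Theorems 2 and 3.

## Appendix A. Proofs of main results

### Lemma 1

Put $Q_j=V^\top P_j$, so that $\mathbb E\,Q_jQ_j^\top=I_r$. The step $t_j$ depends only on $(z_j,Q_j,\zeta_j)$. Hence $z_{j+1}=z_j+t_jQ_j$ is a Markov chain. Moreover $\operatorname{tr}(\nabla^2F)_+\le T$.

Consider one step $z\mapsto z'=z+tQ$ with tolerance $\tau$ and decrease $D$. Let $\theta=\eta\tau^2/(eT)$. Give the step the weight $W=e^{1-D/\theta}$ if it is interior, and $W=1$ otherwise. We claim that every measurable $\psi\ge0$ satisfies
$$\int\mathbb E_z[\psi(z')W]\,dz\le(1+\eta)\int\psi(y)\,dy. \tag{6}$$
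Fix $Q$, and write $\sigma(y)=Q^\top\nabla F(y)$ and $\chi(y)=(Q^\top\nabla^2F(y)Q)_+$.

*Idle and capped steps.* An idle step has $z'=z$ and $|\sigma(z')|\le\zeta$. A step with $t=L$ has $z'=z+LQ$ and $\sigma(z')\le-\zeta$. A step with $t=-L$ has $z'=z-LQ$ and $\sigma(z')\ge\zeta$. By translation invariance, for fixed $\zeta$ these steps contribute at most
$$\int\psi(y)\big[\mathbf 1\{|\sigma(y)|\le\zeta\}+\mathbf 1\{\sigma(y)\le-\zeta\}+\mathbf 1\{\sigma(y)\ge\zeta\}\big]\,dy .$$
Since $\zeta$ has no atoms, the average of this quantity over $\zeta$ equals $\int\psi$.

*Interior steps.* Fix $z$ and put $\varphi(u)=F(z+uQ)$. At an interior step with $t>0$, we have $\varphi'<-\zeta$ on $[0,t)$ and $\varphi'(t)=-\zeta$. Therefore $t$ belongs to
$$E=\{u>0:\varphi'(u)<0,\ \varphi''(u)\ge0\}.$$
By (3), $\psi(z')W\le G(t)$, where $G(u)=\psi(z+uQ)e^{1-\tau u/\theta}$. The density of $\zeta$ is at most $1/\tau$. The area formula for the $C^1$ map $-\varphi'$ gives
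$$\mathbb E_\zeta\big[\psi(z')W;\ 0<t<L\big]\le\frac1\tau\int\sum_{u\in E:\,-\varphi'(u)=\zeta}G(u)\,d\zeta=\frac1\tau\int_EG(u)\varphi''(u)\,du .$$
Now integrate over $z$ and substitute $y=z+uQ$. The result is
$$\frac e\tau\int_0^\infty e^{-\tau u/\theta}\,du\int\psi\,\chi\,\mathbf 1\{\sigma<0\}\,dy=\frac\eta T\int\psi\,\chi\,\mathbf 1\{\sigma<0\}\,dy .$$
Interior steps with $t<0$ give the same bound with $\mathbf 1\{\sigma>0\}$. For each fixed $y$,
$$\mathbb E_Q\,\chi(y)\le\mathbb E\,Q^\top(\nabla^2F(y))_+Q\le T.$$
Averaging over $Q$ therefore proves (6).

*Iteration.* Apply (6) $k$ times, starting from $\psi=\pi$ at the last step. This gives
$$\mathbb E\Big[\frac{\pi(z_k)}{p(z_0)}\prod_{j<k}W_j\Big]=\int\mathbb E_z\Big[\pi(z_k)\prod_{j<k}W_j\Big]dz\le e^{\eta k}.$$
Since $\prod_jW_j\ge\exp(M_k-\sum_jD_j/\theta_j)$, inequality (4) follows.

For (5), translate so that $z_0$ has mean zero. Let $\pi$ be the density of $\mathcal N(0,(s^2+\rho^2/r)I_r)$. If $\|z_k-z_0\|\le\rho$, then Cauchy–Schwarz gives
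$$\|z_k\|^2\le(\|z_0\|+\rho)^2\le(s^2+\rho^2/r)\big(\|z_0\|^2/s^2+r\big).$$
On this event, $\pi(z_k)/p(z_0)\ge e^{-B(\rho)}$. Markov's inequality applied to (4) proves (5). ∎

### Lemma 2

Suppose that $\|\nabla f(x_j)\|>2\tau/\sqrt\beta$. By (A1), with conditional probability at least $\delta$ we have $|P_j^\top\nabla f(x_j)|>2\tau\ge\zeta_j$, and the iteration is not idle.

Stop the process $\exp(\delta n/2-S_n)$ at the first $n$ with $\|\nabla f(x_n)\|\le2\tau/\sqrt\beta$. Since $1-\delta(1-e^{-1})\le e^{-\delta/2}$, the stopped process is a non-negative supermartingale starting at $1$. On the event in the lemma it reaches $e^m$. By the maximal inequality, this has probability at most $e^{-m}$. ∎

### Lemma 3

Kashin's theorem [9, 10] states that there is an absolute constant $\kappa\in(0,1]$ such that, for every $d$, some orthogonal $U$ satisfies
$$\|v\|_1+\|U^\top v\|_1\ge2\kappa\sqrt d\,\|v\|\qquad\text{for all }v\in\mathbb R^d.$$
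Assumption (A0) is immediate. For a unit vector $v$, the variable $X=|P_k^\top v|$ has $\mathbb EX\ge\kappa$ and $\mathbb EX^2=1$. By Cauchy–Schwarz, $\kappa\le\kappa/2+\mathbb P(X\ge\kappa/2)^{1/2}$. Hence (A1) holds with $\beta=\delta=\kappa^2/4$. ∎

### Theorem 1

Put $k=\lfloor k_*\rfloor+1$ and $\eta=\delta/8$. We discard three events.

The first is $\{f(x_0)-f_*>\Delta\}$.

The second is that some stage $i<J$ ends although none of its iterates has gradient norm at most $2^{1-i}\tau/\sqrt\beta$. Apply Lemma 2 conditionally at the start of each stage. This event has probability at most $Je^{-m}$.

The third accounts for the fact that the tolerances are adaptive. There are at most $\binom{k+J}J$ non-decreasing sequences $(i_0,\dots,i_{k-1})$ with values in $\{0,\dots,J-1\}$. For each one, run the method with the deterministic tolerances $\tau_j=2^{-i_j}\tau$, using the same $x_0$, the same directions and the same ratios $\zeta_j/\tau_j$. By (5) and a union bound, outside an event of probability $e^{-m}$, each of these runs that has $\|z_k-z_0\|\le\rho$ satisfies
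$$Z_k\le B(\rho)+m+\log\binom{k+J}J\le B(\rho)+m+\frac{\delta k}8+J\log\frac{16}\delta . \tag{7}$$
The last step uses $\binom{k+J}Jq^J(1-q)^k\le1$ with $q=\delta/16$.

Now work outside the three events. By (A3) and monotonicity, if a stage $i<J$ ends, then the gap at its end is at most
$$\frac{1}{2\gamma}\cdot\frac{4^{1-i}\tau^2}{\beta}=4^{-(i+1)}\Delta .$$
This proves the claimed accuracy. It also shows that the total decrease during stage $i$ is at most $4^{-i}\Delta$.

Suppose, for a contradiction, that the first $k$ iterations all belong to the first $J$ stages. The adaptive run then coincides with one of the runs above, and
$$\sum_{j<k}\frac{D_j}{\tau_j^2}\le\frac{J\Delta}{\tau^2}=\frac{8J}{\beta\gamma}.$$

We check that $\|z_k-z_0\|\le\rho$. Under (A3′), both points lie within $\sqrt{2\Delta/\gamma}$ of the minimizer of $F$. Under (A3), inequality (3) gives
$$\|z_k-z_0\|\le\sqrt d\sum_{j<k}|t_j|\le\sqrt d\sum_{i\ge0}\frac{4^{-i}\Delta}{2^{-i}\tau}=\frac{2\sqrt d\,\Delta}\tau=\rho .$$
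So (7) applies. Since $64e<174$, it yields
$$M_k\le\frac{\delta k}4+J\Big(\frac{174\,T}{\beta\delta\gamma}+\log\frac{16}\delta\Big)+B(\rho)+m .$$

On the other hand, a stage that contains $n\ge1$ of these iterations had not ended after $n-1$ of them. It therefore contains more than $\delta(n-1)/2-m\ge\delta n/2-2m$ non-idle iterations. All of these are interior, because $L=\infty$. Summing over stages gives $M_k\ge\delta k/2-2mJ$.

The two bounds on $M_k$ imply $k\le k_*$, which is a contradiction. ∎

### Corollary 1

We may assume that $f(\bar x)>f_*$. Choose $\tau$ so that $\Delta=20(f(\bar x)-f_*)$, and set
$$s^2=\frac\Delta{10T},\qquad J=\lceil\log_4(20/\varepsilon)\rceil,\qquad m=\log(10(J+1)).$$
By (2) and Markov's inequality, $\mathbb P(f(x_0)-f_*>\Delta)\le1/10$. Also $(J+1)e^{-m}=1/10$. Since $r\le T/\gamma$,
$$B(\rho)=\frac r2\Big[1+\log\Big(1+\frac{80T}{\gamma r}\Big)\Big]\le\frac{41T}\gamma .$$
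The result follows from Theorem 1 and Lemma 3. ∎

### Theorem 2

Take $r=d$, $V=I_d$ and $\eta=\delta/20$, so that $L=\eta s/\sqrt d$. Write $\tau$ for the common tolerance. We first show by induction that
$$\mathbb E\|x_j-\bar x\|^2\le a_j^2:=ds^2e^{3\eta j/d}.$$
This holds for $j=0$. Since $P_j$ is independent of $x_j$, we have $\mathbb E|P_j^\top(x_j-\bar x)|\le a_j$. Using $|t_j|\le L$ and $a_j\ge s\sqrt d$, we obtain
$$\mathbb E\|x_{j+1}-\bar x\|^2\le a_j^2+2La_j+dL^2\le a_j^2\Big(1+\frac{2\eta+\eta^2}d\Big)\le a_{j+1}^2 .$$

Let $\pi$ be the density of $\mathcal N(\bar x,(a_k^2/d)I_d)$. Jensen's inequality applied to (4) gives
$$\mathbb EZ_k\le\mathbb E\log\frac{p(x_0)}{\pi(x_k)}\le\frac d2\log\frac{a_k^2}{ds^2}=\frac{3\eta k}2 .$$
By (2), $\mathbb E\sum_jD_j\le2\Delta$. Therefore
$$\mathbb EM_k\le\frac{5\eta k}2+\frac{8eK}{\beta\eta}.$$
By (3), the expected number of capped iterations is at most $2\Delta/(\tau L)=4\sqrt{dK/\beta}/\eta$. So the number $S_k$ of non-idle iterations satisfies
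$$\mathbb ES_k\le\frac{\delta k}8+\frac{440\,(K+\sqrt{dK})}{\beta\delta}\le\frac{\delta k}4 .$$

As in the proof of Lemma 2, $\mathbb ES_k\ge\delta\sum_{j<k}\mathbb P(\|\nabla f(x_j)\|>\varepsilon)$. Dividing by $\delta k$ completes the proof. ∎

### Theorem 3

*(i)* Choose a unit vector $v$ orthogonal to the $d-1$ most likely lines, and take $f(x)=(v^\top x)^2/2$. These lines have total probability at least $(d-1)/N$, and $f$ is constant along them.

For the other two parts, let $u_1,\dots,u_N$ be unit vectors spanning the lines, with probabilities $p_1,\dots,p_N$. For a unit vector $v$ on none of the lines, write
$$u_i=\cos\phi_i\,v+\sin\phi_i\,w_i,\qquad w_i\perp v,\quad\|w_i\|=1,\quad\sin\phi_i>0 .$$
If $v$ is uniform on the sphere, then $\cos^2\phi_i\sim\mathrm{Beta}(1/2,(d-1)/2)$, so $\mathbb E\cot^2\phi_i=1/(d-3)$. We may therefore fix $v$ such that
$$\sum_ip_i\cot^2\phi_i\le\frac1{d-3}. \tag{8}$$

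*(ii)* Put $n=2\lceil\log2N\rceil$, $\mu=T/(2en)$ and $\xi=\gamma/(\mu\sqrt{d-3})$. Define
$$f(x)=\frac\gamma2\|x\|^2+\frac\mu2\|y(x)\|_n^2,\qquad y(x)=(\xi,w_1^\top x,\dots,w_N^\top x).$$
This function is smooth and $\gamma$-strongly convex. Its minimizer is $0$, and $f(v)-f_*=\gamma/2$.

The Hessian of $\frac12\|y\|_n^2$ with respect to $y$ is at most $(n-1)\operatorname{diag}\big((|y_i|/\|y\|_n)^{n-2}\big)$. By Hölder's inequality and $N^{2/n}\le e$,
$$\operatorname{tr}\nabla^2f\le d\gamma+\mu(n-1)N^{2/n}\le T .$$
For every $t$,
$$f(v+tu_i)-f(v)\ge\gamma t\cos\phi_i+\frac\mu2\big(t^2\sin^2\phi_i-\xi^2\big)\ge-\frac{\gamma^2\cot^2\phi_i}{2\mu}-\frac{\mu\xi^2}2 .$$
By (8), the expected decrease from $x=v$ is at most
$$\frac{\gamma^2}{\mu(d-3)}=\frac{4en\gamma}{T(d-3)}\big(f(v)-f_*\big),$$
which proves the claim.

*(iii)* By rescaling $f$ and $x$, assume that $T=\Delta=2$. Then $s\le1$ and $\varepsilon=2/\sqrt K$. Put $b=\log2N$ and $a=2000\varepsilon$, so that $a\le1$ when $K\ge C$. Define
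$$h(x)=\frac1b\log\Big(\frac1N\sum_{i=1}^N\cosh\big(\sqrt b\,w_i^\top x\big)\Big),\qquad G(x)=a\,v^\top x+h(x),\qquad f=\log(1+e^G).$$

The function $h$ is convex, non-negative and constant along $v$, and $\|\nabla h\|^2\le1/b$. Its Hessian is the covariance of a law on the vectors $\pm w_i$, so it has trace at most $1$. Hence $f$ is convex, with
$$\operatorname{tr}\nabla^2f\le1+(a^2+1/b)/4\le2,\qquad f(0)=\log2,\qquad f_*=0 .$$
Since $\cosh u\ge e^{|u|}/2$, we also have $|w_i^\top x|\le\sqrt b\,(h(x)+1)$ for every $i$.

Set $q_j=G(x_0)+1-a\,v^\top x_j$. Descent gives $h(x_j)+1\le q_j$, and so $|w_i^\top x_j|\le\sqrt b\,q_j$ for every $i$. If $x_{j+1}-x_j=tu_i$, it follows that $|t|\sin\phi_i\le\sqrt b\,(q_j+q_{j+1})$. Therefore
$$q_{j+1}-q_j\le a|t\cos\phi_i|\le\omega_j(q_j+q_{j+1}),\qquad\omega_j:=a\sqrt b\,|\cot\phi_i| .$$

Let $k=\lfloor\sqrt{(d-3)/b}\,/(16a)\rfloor$. By (8) and Markov's inequality, $\sum_{j<k}\omega_j\le1/4$ with probability at least $3/4$. On this event, for all $j\le k$,
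$$q_j\le q_0\prod_{l<j}(1-\omega_l)^{-2}\le2q_0 .$$
Since $q_0=h(x_0)+1$, this gives
$$G(x_j)\ge a\,v^\top x_j=a\,v^\top x_0+q_0-q_j\ge-|v^\top x_0|-h(x_0)-1 .$$

By Jensen's inequality, $\mathbb Eh(x_0)\le s^2/2\le1/2$. Also $\mathbb E|v^\top x_0|\le1$. So $|v^\top x_0|+h(x_0)\le6$ with probability at least $3/4$.

With probability at least $1/2$ both events hold. Then $G(x_j)\ge-7$ for all $j\le k$, and
$$\|\nabla f(x_j)\|\ge v^\top\nabla f(x_j)=\frac a{1+e^{-G(x_j)}}\ge\frac a{1+e^7}>\varepsilon .$$
Finally, $\sqrt{(d-3)/b}\,/(16a)\ge c\sqrt{dK/\log2N}$. ∎
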